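# THE RANGE OF CONSISTENT SAMPLE MAXIMUM ESTIMATION FOR KESTEN PROCESSES

Claude

*Autonomous unpublished manuscript*

We observe $n$ steps of the stationary recursion $X_k=A_kX_{k-1}+B_k$. The coefficients are non-negative and unobserved, and their unknown joint law obeys Kesten's conditions. If they range over a compact subset of $(0,\infty)^2$, then the tail index $\alpha$ can be estimated at the rate $n^{-1/2}$, and the distribution function of the maximum of $m\to\infty$ terms can be consistently estimated if and only if $\log m=o(\sqrt n)$. If instead $\mathbb P(B>x)=O(x^{-p})$ for a known $p>\alpha$, and $A$ has a moment of order above $2\alpha$, then the optimal rate is $n^{-p/(2p+\alpha)}$, and the range valid for the whole class is $\log m\le n^{1/3+o(1)}$. In the latter class, independent observations from the stationary law allow only a polynomially slower rate.

2020 *Mathematics Subject Classification.* Primary 62G32; Secondary 62M05, 60H25.
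*Key words and phrases.* Sample maximum, stochastic recurrence equation, tail index, lower bounds.

## 1. Introduction

Let $X_0,X_1,\dots$ be a stationary sequence, and let $H_m$ denote the distribution function (d.f.) of

$$M_m=\max_{1\le k\le m}X_k .$$

One observes $X_0,\dots,X_n$ and needs $H_m$ for a period $m=m_n$ that is usually much longer than the record. We ask how long this period may be. An estimator $H_n^*$ is *consistent* at a given law if $\|H_n^*-H_{m_n}\|\to0$ in probability, where $\|\cdot\|$ is the sup-norm. It is consistent on a class if it is consistent at every member of the class.

Without assumptions, even $m=n$ is too long. Strengthening a result of Beirlant & Devroye [2], Novak [14] showed that for every estimator there is an i.i.d. sequence with

$$\limsup_{n\to\infty}\mathbb P\big(\|H_n^*-H_n\|\ge1/9\big)\ge1/3 .$$

This raises the problem of which assumptions make extrapolation possible, and how far they carry it.

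The customary assumption is a second-order condition, such as $\mathbb P(X>x)=cx^{-\alpha}(1+O(x^{-\alpha\rho}))$. For i.i.d. data the best uniform rate for $\alpha$ is then $n^{-\rho/(2\rho+1)}$ (Hall & Welsh [11], Novak [15]). See Moriyama [13] for estimators of $H_m$ in that setting. Such a condition directly prescribes the shape of the unobserved tail.

We make an assumption on the mechanism instead. Let

$$X_k=A_kX_{k-1}+B_k, \tag{1}$$

where $(A_k,B_k)$ are independent copies of a pair $(A,B)$ with an unknown law $P$. Only the $X_k$ are observed. Recursion (1) is a basic model of heavy-tailed time series, and includes the squared ARCH(1) process (see [5]). Its tail index is the positive root of $\mathbb EA^\alpha=1$ (Kesten [12], Goldie [9]).

Earlier work on estimating this index follows two lines. One applies Hill-type estimators to the largest observations (Resnick & Stărică [17], Drees [6]). The other solves an empirical version of $\mathbb EA^\alpha=1$, when the multipliers are observed [8, 16] or can be recovered as residuals of a GARCH model [4]. In (1) they cannot be recovered, since every observation involves two new unknowns. Drees, Segers & Warchoł [7] estimate the law of the multiplier from the ratios $X_k/X_{k-1}$ above a high threshold, and we start from the same ratios. We know of no earlier optimal rates for the nonparametric model (1).

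In this paper we find such rates, and the corresponding range of $m$, for two classes of non-negative coefficients. If the coefficients are bounded away from zero and infinity, the tail index turns out to be $\sqrt n$-estimable, with no threshold to choose. Under polynomial moment bounds the rate is slower, and the serial dependence is needed to attain it.

## 2. Results

We assume throughout that

**(K)** $A,B\ge0$, $\ \mathbb P(B>0)>0$, $\ \mathbb EA^\alpha=1$ for some $\alpha>0$, and the law of $\log A$ given $A>0$ is non-arithmetic.

For $0<p<\infty$, let $\mathcal P_p$ be the class of laws obeying (K) and

$$\alpha<p,\qquad \mathbb P(B>x)=O(x^{-p}),\qquad \mathbb EA^q<\infty\ \text{ for some } q>2\alpha .$$

Let $\mathcal P_\infty$ be the class of laws obeying (K) that are supported by a compact subset of $(0,\infty)^2$. The variables $A$ and $B$ may be dependent, and need not have densities. Put

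$$\gamma=p/(2p+\alpha)\quad(p<\infty),\qquad \gamma=1/2\quad(p=\infty).$$

We use two known facts. They hold under (K) if $\mathbb EA^\alpha\log^+A$ and $\mathbb EB^\alpha$ are finite, and hence in all our classes. First, (1) has a unique stationary law $\pi$, and

$$x^\alpha\,\pi(x,\infty)\ \text{ has a finite positive limit as } x\to\infty \tag{2}$$

(see [9, 12]). We always take the stationary solution, which is ergodic. Second, by de Haan, Resnick, Rootzén & de Vries [10], there is a constant $\kappa=\kappa(P)>0$ such that

$$\sup_{x>0}\big|H_m(x)-\exp(-\kappa m x^{-\alpha})\big|\to0\qquad(m\to\infty). \tag{3}$$

The estimators $\hat H_m$ and $\hat\alpha$ below are defined at the end of this section. They depend on $p$, but on no other feature of $P$.

**Theorem 1.** *Let $m_n\to\infty$.*

*(a) If $0<p\le\infty$, $P\in\mathcal P_p$ and $\log m_n=o(n^\gamma)$, then $\hat H_{m_n}$ is consistent at $P$.*

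*(b) An estimator of $H_{m_n}$ consistent on $\mathcal P_\infty$ exists if and only if $\log m_n=o(\sqrt n)$.*

*(c) Let $0<a\le p<\infty$. An estimator of $H_{m_n}$ consistent on $\{P\in\mathcal P_p:\alpha<a\}$ exists if and only if*

$$\limsup_{n\to\infty}\frac{\log\log m_n}{\log n}\le\frac p{2p+a}.$$

*If the condition in (b) or (c) fails, there is $s>0$ such that, for every estimator, some law in the respective class gives*

$$\limsup_{n\to\infty}\mathbb P\big(\|H_n^*-H_{m_n}\|\ge s\big)\ge1/4. \tag{4}$$

Taking $a=p$, we see that the range for the whole class $\mathcal P_p$ is $\log m\le n^{1/3+o(1)}$, for every finite $p$.

**Theorem 2.** *Let $0<p\le\infty$.*

*(a) For every $P\in\mathcal P_p$, we have $\hat\alpha-\alpha=O_{\mathbb P}(n^{-\gamma})$. If $p=\infty$, then $\sqrt n(\hat\alpha-\alpha)\Rightarrow\mathcal N(0,\sigma^2)$ for some $\sigma=\sigma(P)\ge0$.*

*(b) For every non-empty open interval $I\subset(0,p)$ there is $c>0$ such that, for any estimator $\alpha_n^*$, some $P\in\mathcal P_p$ with $\alpha\in I$ gives*

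$$\limsup_{n\to\infty}\mathbb P\big(|\alpha_n^*-\alpha|\ge cn^{-\gamma}\big)\ge1/4 .$$

Serial dependence is usually an obstacle to inference on extremes. The next result shows that here it helps.

**Theorem 3.** *Let $0<\alpha_0<\alpha_1<p<\infty$ and $\gamma_0=(p-\alpha_0)/(2p-\alpha_0)$. There is $c>0$ such that, for any estimator $\alpha_n^*$ based on $n$ independent observations from $\pi$, some $P\in\mathcal P_p$ with $\alpha\in[\alpha_0,\alpha_1]$ gives*

$$\limsup_{n\to\infty}\mathbb P\big(|\alpha_n^*-\alpha|\ge cn^{-\gamma_0}\big)\ge1/4 .$$

If $\alpha_1$ is close to $\alpha_0$, then $\gamma_0<\gamma$ for all these laws. Moreover, $\gamma_0\to0$ as $\alpha_0\uparrow p$, whereas $\gamma$ always exceeds $1/3$.

As in [14], the bounds concern a fixed law, and no uniformity over a class is claimed. We do not treat unknown $p$, or signed or matrix coefficients.

**The estimators.** Put $\Lambda(s)=\mathbb EA^s$ and

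$$U_k=1/X_{k-1},\qquad R_k=X_k/X_{k-1}=A_k+B_kU_k .$$

The pair $(A_k,B_k)$ is independent of the past, which determines $U_k$. Thus $\Lambda(s)$ is the value at $u=0$ of the regression function $\mathbb E(A+Bu)^s$.

Given a function $\varphi$, fit a polynomial of degree at most $d$ by least squares to the points $(U_k,\varphi(R_k))$ with $k\le n$ and $U_k\le h$. Denote its value at zero by $\mathcal L_{h,d}(\varphi)$, and set this to $0$ if the fit is not unique. We also use the pilot estimator $\tilde\alpha=\log n/\log(2+M_n)$.

If $p=\infty$, let $b$ be the smallest power of two with $b\ge\max_{k\le n}R_k$, and put

$$\hat\Lambda(s)=b^s\sum_{0\le j\le\log^2n}\binom sj\,\mathcal L_{\infty,j}\big((r/b-1)^j\big). \tag{5}$$

If $p<\infty$, fix a smooth non-decreasing function $\chi$ that equals $0$ on $[0,1/2]$ and $1$ on $[1,\infty)$. Let $\chi_0=\chi$ and $\chi_l(r)=\chi(2^lr)-\chi(2^{l-1}r)$ for $l\ge1$. Put

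$$d=\lfloor p\rfloor,\qquad h=2^{-\lceil(\log_2n)/(2p+\tilde\alpha)\rceil},\qquad L=\Big\lceil\frac{3p}{2\tilde\alpha}\log_2\frac1h\Big\rceil,$$

$$\hat\Lambda(s)=\sum_{l=0}^L\mathcal L_{2^{-l}h,\,d}\big(r^s\chi_l(r)\big). \tag{6}$$

In both cases, $\hat\alpha$ is the smallest minimizer of $|\hat\Lambda(s)-1|$ on

$$I_n=\{s:\ |s/\tilde\alpha-1|\le(\log n)^{-1/2}\}.$$

Finally, let $N=\lfloor\sqrt n\rfloor$ and $M_{i,N}=\max\{X_{(i-1)N+1},\dots,X_{iN}\}$. Put

$$\hat\beta=\frac1N\sum_{i=1}^N\exp\big(-N/M_{i,N}^{\hat\alpha}\big),\qquad \hat\kappa=\frac{\hat\beta}{1-\hat\beta},\qquad \hat H_m(x)=\exp(-\hat\kappa mx^{-\hat\alpha})\,\mathbb I\{x>0\}.$$

## 3. Proofs

The lower bounds use the random binary digits and Fatou's lemma of [2] and [14]. The family in Theorem 3 embeds the perturbations of [11] in model (1). Estimating moments of random coefficients by polynomial regression goes back to Beran & Hall [3]. The point in (5) is that the cost of extrapolating to $u=0$ grows only polynomially in $j$, while the terms decay geometrically.

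Below, $c$ and $C$ are positive constants that may change from line to line. In Lemmas 4–6 they may depend on $P$.

The function $\Lambda$ is strictly convex, and $\Lambda(0+)\le1$. Hence $\Lambda<1$ on $(0,\alpha)$ and $\Lambda'(\alpha)>0$. Put $\Pi_k=A_1\cdots A_k$ and $t=\min(1,\alpha/2)$. Then $\mathbb E\Pi_k^t=\Lambda(t)^k$ decays geometrically, and $\mathbb EX_0^t<\infty$ by (2).

**Lemma 4.** *Let $P\in\mathcal P_p$, $x\ge1$ and $0<\varepsilon\le1$. Suppose that the middle third of $J=[x,(1+\varepsilon)x]$ has $\pi$-measure $w>0$. Then $J$ contains at least $nw/2$ of $X_0,\dots,X_{n-1}$, except with probability at most $C/(\varepsilon nw)$.*

**Proof of Lemma 4.** Take a function $g$ with values in $[0,1]$ and Lipschitz constant $3/(\varepsilon x)$, equal to $1$ on the middle third and to $0$ outside $J$. Let $X_k'$ solve (1) with the same coefficients and an independent initial value $X_0'\sim\pi$. Then $X_k'$ is independent of $X_0$, and $X_k-X_k'=\Pi_k(X_0-X_0')$. If $g(X_0)>0$, then $|X_0-X_0'|\le x(2+X_0')$. Therefore

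$$|\operatorname{cov}(g(X_0),g(X_k))|\le\mathbb E\,g(X_0)\big(3\Pi_k(2+X_0')/\varepsilon\big)^t\le C\varepsilon^{-1}\Lambda(t)^k\,\mathbb Eg(X_0).$$

Thus $\sum_{k<n}g(X_k)$ has mean at least $nw$, and its variance is at most $C/\varepsilon$ times its mean. Chebyshev's inequality gives the claim. □

For $P\in\mathcal P_\infty$ the support of $\pi$ is known to be a half-line (see [5]). We need a quantitative statement that does not require a density.

**Lemma 5.** *Let $P\in\mathcal P_\infty$. There is $x_0\ge1$ such that*

$$\pi[x,(1+\varepsilon)x]\ge c(\varepsilon/x)^C\qquad(x\ge x_0,\ 0<\varepsilon\le1). \tag{7}$$

*Moreover, with probability tending to one,*

$$\max_{[0,1/x_0]}g^2\le\frac{Cj^C}n\sum_{k=1}^ng(U_k)^2 \tag{8}$$

*for all $1\le j\le\log^2n$ and all polynomials $g$ of degree at most $j$.*

**Proof of Lemma 5.** Let $A,B\in[1/K,K]$ a.s. Choose $\eta\in(0,1)$ such that both $\{A\le1-\eta\}$ and $\{A\ge1+\eta\}$ have probability at least $\eta$. Write $w(x,\varepsilon)=\pi[x,(1+\varepsilon)x]$. By (2), there is $x_0\ge K/\eta$ such that $w(x,1)\ge cx^{-\alpha}$ for $x\ge x_0$. Put $x_1=K(x_0+1)$ and $x_2=Kx_1$.

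For $x\ge x_0$, stationarity gives

$$w(x,\varepsilon)=\mathbb E\,w\Big(x',\frac{\varepsilon x}{x-B}\Big),\qquad x'=\frac{x-B}A .$$

If $x_0\le x\le x_1$ and $A\le1-\eta$, then $x\le x'\le x_2$. If $x\ge x_1$ and $A\ge1+\eta$, then $x_0\le x'\le x/(1+\eta)$. Also, $x/(x-B)\ge1+1/(Kx)$.

Hence the non-decreasing function $W(\varepsilon)=\inf_{x_0\le x\le x_2}w(x,\varepsilon)$ obeys

$$W(\varepsilon)\ge\eta\,W\big(\varepsilon(1+1/(Kx_2))\big),\qquad W(1)>0 .$$

Iteration yields $W(\varepsilon)\ge c\varepsilon^C$. From $x>x_2$, at most $C\log x$ steps with $A\ge1+\eta$ lead into $[x_0,x_2]$ without decreasing $\varepsilon$. This proves (7).

Split $[0,1/x_0]$ into $8j^2$ equal cells. By Markov's inequality for derivatives of polynomials, $|g|$ is at least half of its maximum within two cell lengths of a point of maximum. This region contains a cell other than the first one.

Under $u\mapsto1/u$, each such cell becomes an interval $[x,(1+\varepsilon)x]$ with $x_0\le x\le8j^2x_0$ and $1/(8j^2)\le\varepsilon\le1$. By (7) and Lemma 4, the cell contains at least $cnj^{-C}$ of the $U_k$, except with probability $Cj^C/n$. The sum of these probabilities over all cells and all $j\le\log^2n$ tends to zero. This gives (8). □

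**Lemma 6.** *Let $0<p\le\infty$ and $P\in\mathcal P_p$. On some compact neighbourhood $I$ of $\alpha$,*

$$\sup_I\big(|\hat\Lambda-\Lambda|+|\hat\Lambda'-\Lambda'|\big)=O_{\mathbb P}(n^{-\gamma}). \tag{9}$$

*Consequently, $\hat\alpha-\alpha=O_{\mathbb P}(n^{-\gamma})$.*

**Proof of Lemma 6.** By (3),

$$\tilde\alpha-\alpha=O_{\mathbb P}(1/\log n). \tag{10}$$

So $\alpha\in I_n\subset I$ with probability tending to one, and $\hat\alpha\to\alpha$ in probability. On that event, $|\Lambda(\hat\alpha)-1|\le2\sup_I|\hat\Lambda-\Lambda|$. Since $\Lambda'(\alpha)>0$, it remains to prove (9).

*The case $p=\infty$.* Let $A,B\in[1/K,K]$. Then $U_k\le K$, and $R_k$ is bounded. By ergodicity, $b$ eventually equals a constant, which we may use in its place. Since $1/K\le A_k\le R_k\le b$, both $|R_k/b-1|$ and $|A/b-1|$ are at most $\varrho=1-1/(Kb)<1$.

The function $f_j(u)=\mathbb E((A+Bu)/b-1)^j$ is a polynomial of degree at most $j$, and

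$$\Lambda(s)=b^s\sum_{j\ge0}\binom sjf_j(0). \tag{11}$$

Let $\hat f_j$ be the fitted polynomial in (5). Clearly, $\hat f_0=f_0=1$. For $1\le j\le\log^2n$, put $v_k=(1,U_k,\dots,U_k^j)^\top$ and

$$\xi_k=\varrho^{-j}\big((R_k/b-1)^j-f_j(U_k)\big),\qquad S=\sum_{k=1}^n\xi_kv_k,\qquad V=\sum_{k=1}^nv_kv_k^\top .$$

Let $\mathcal E$ be the event (8). The coefficients of a polynomial of degree $j$ are at most $C^j$ times its maximum modulus on $[0,1/x_0]$. Hence, for a suitable $C_1>1$, the eigenvalues of $V$ are always at most $nC_1^j$, and on $\mathcal E$ they are at least $\lambda=nC_1^{-j}$. On $\mathcal E$ we also have

$$\sum_{k=1}^n(\hat f_j-f_j)^2(U_k)=\varrho^{2j}S^\top V^{-1}S . \tag{12}$$

We bound the right-hand side by the method of mixtures, as in [1]. Given the past, $\xi_k$ is centred and lies in an interval of length $2$. Hoeffding's lemma gives $\mathbb E\exp(\theta^\top S-\theta^\top V\theta/2)\le1$ for every vector $\theta$. Integrating over $\theta\sim\mathcal N(0,\lambda^{-1}\mathrm{Id})$, we get

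$$\mathbb E\Big[\det(\mathrm{Id}+V/\lambda)^{-1/2}\exp\Big(\tfrac12S^\top(V+\lambda\,\mathrm{Id})^{-1}S\Big)\Big]\le1 .$$

The determinant is at most $e^{Cj^2}$. By Jensen's inequality, $\mathbb E\,S^\top(V+\lambda\,\mathrm{Id})^{-1}S\le Cj^2$. On $\mathcal E$ we have $V^{-1}\le2(V+\lambda\,\mathrm{Id})^{-1}$. Thus (8) and (12) yield

$$\mathbb E\,|\hat f_j(0)-f_j(0)|\,\mathbb I_{\mathcal E}\le Cj^C\varrho^j/\sqrt n . \tag{13}$$

The factors $b^s\binom sj$ and their derivatives in $s$ grow at most polynomially in $j$, uniformly on $I$. So the terms of (11) with $j>\log^2n$ contribute $o(1/n)$ to $\Lambda$ and to $\Lambda'$. Summing (13) over the other terms proves (9).

*The case $p<\infty$.* By (10), the integers $\log_2h$ and $L$ differ from deterministic sequences by $O_{\mathbb P}(1)$. It therefore suffices to treat deterministic $h$ and $L$ such that

$$h^p\asymp(nh^\alpha)^{-1/2}\asymp n^{-\gamma},\qquad 2^{\alpha L}\asymp h^{-3p/2}. \tag{14}$$

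Put $h_l=2^{-l}h$ and $v_{lk}=(1,U_k/h_l,\dots,(U_k/h_l)^d)^\top\,\mathbb I\{U_k\le h_l\}$. Let $\mathcal E$ be the event that, for all $0\le l\le L$ and $0\le i\le d$, at least $cnh_l^\alpha$ of the numbers $U_k/h_l$ lie in $[4^{-i}/2,4^{-i}]$. For small $c$, (2) and Lemma 4 give

$$1-\mathbb P(\mathcal E)\le C\sum_{l\le L}(nh_l^\alpha)^{-1}\le Ch^{p/2}\to0 .$$

Vandermonde matrices with one node in each of these $d+1$ disjoint intervals have uniformly bounded inverses. Hence $\sum_kv_{lk}v_{lk}^\top\ge cnh_l^\alpha\,\mathrm{Id}$ on $\mathcal E$. For any responses $y_k$, the fitted value at zero is then bounded in modulus by

$$C(nh_l^\alpha)^{-1}\Big|\sum_ky_kv_{lk}\Big| . \tag{15}$$

Put $s_0=2\alpha/3$. Choose $s_1\in(\alpha,p)$ with $\mathbb EA^{2s_1}<\infty$, and take $I\subset(s_0,s_1)$. Let $\varphi(r)=r^s\log^\nu r$, where $s\in I$, $\nu\in\{0,1,2\}$ and $\varphi(0)=0$. Put $\varphi_l=\varphi\chi_l$. Uniformly in $s$, for $0\le i\le d+1$,

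$$|\varphi_0^{(i)}(r)|\le C(1+r)^{s_1-i},\qquad |\varphi_l^{(i)}(r)|\le C2^{l(i-s_0)}\,\mathbb I\{r<1\}\quad(l\ge1). \tag{16}$$

For $0\le u\le h_l$, write $\varphi_l(A+Bu)=Q(u)+\Delta(u)$, where

$$Q(u)=\varphi_l(A)+\mathbb I\{hB\le1+A\}\sum_{i=1}^d\varphi_l^{(i)}(A)(Bu)^i/i! .$$

We claim that

$$|Q(u)|\le C2^{-ls_0}(1+A)^{s_1},\qquad |\Delta(u)|\le C2^{-ls_0}\min\{(hB)^{d+1},(hB)^{s_1}\}. \tag{17}$$

The first bound is immediate from (16). If $hB>1+A$, the second follows from (16) with $i=0$. If $hB\le1+A$, Taylor's formula gives

$$|\Delta(u)|\le C2^{-ls_0}(1+A)^{s_1-d-1}(hB)^{d+1},$$

and we use $1+A\ge\max(1,hB)$ and $s_1<d+1$.

Since $s_1<p<d+1$ and $\mathbb P(hB>x)\le Ch^px^{-p}$, the minimum in (17) has expectation at most $Ch^p$.

Now $\mathbb EQ(u)$ is a polynomial of degree at most $d$, with value $\mathbb E\varphi_l(A)$ at zero. Least squares reproduces it exactly. The centred part of $Q$, evaluated at $(A_k,B_k,U_k)$, gives a martingale in (15), which we bound in $L_2$. The part $\Delta$ is bounded in $L_1$. As $\mathbb P(U_k\le h_l)\le Ch_l^\alpha$, we obtain

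$$\mathbb E\,|\mathcal L_{h_l,d}(\varphi_l)-\mathbb E\varphi_l(A)|\,\mathbb I_{\mathcal E}\le C2^{-ls_0}\big((nh_l^\alpha)^{-1/2}+h^p\big)\le C2^{-l\alpha/6}n^{-\gamma}.$$

By (14), we also have $|\mathbb E\varphi(A)-\sum_{l\le L}\mathbb E\varphi_l(A)|\le C2^{-Ls_0}\le Ch^p$. Therefore

$$\mathbb E\,|\hat\Lambda^{(\nu)}(s)-\Lambda^{(\nu)}(s)|\,\mathbb I_{\mathcal E}\le Cn^{-\gamma}\qquad(s\in I,\ \nu=0,1,2).$$

The inequality $\sup_I|f|\le|f(\alpha)|+\int_I|f'|$ now gives (9). □

We turn to the lower bounds. Let $\mu$ be the fair coin-tossing measure on $\Omega=\{0,1\}^{\mathbb N}$. Let $\omega^i$ be $\omega$ with its $i$-th digit changed. The map $\omega\mapsto\omega^i$ preserves $\mu$ and tends uniformly to the identity as $i\to\infty$. By Lusin's theorem, every measurable map $Z$ from $\Omega$ to a separable metric space therefore obeys

$$\operatorname{dist}(Z(\omega),Z(\omega^i))\to0\quad\text{in $\mu$-probability}. \tag{18}$$

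Given a family $\{P_\omega\}$, let $d_n(\omega,\omega')$ be the total variation distance between the two laws of the sample of size $n$. In the next lemma the sample may be either the trajectory or $n$ independent observations from $\pi$.

**Lemma 7.** *Let $P_\omega\in\mathcal P_p$ depend measurably on $\omega$, with $\alpha_\omega$ bounded and $|\alpha_\omega-\alpha_{\omega^i}|\ge2\varepsilon_i>0$. Let $n_i(\omega)=n_i(\omega^i)\to\infty$ be measurable, and suppose that*

$$\liminf_{i\to\infty}\mu\{d_{n_i}(\omega,\omega^i)\le1/4\}\ge2/3 . \tag{19}$$

*(i) For every estimator $\alpha_n^*$ there is $\omega$ with $\limsup_i\mathbb P_\omega(|\alpha^*_{n_i}-\alpha_\omega|\ge\varepsilon_i)\ge1/4$.*

*(ii) Suppose also that $n_i$ does not depend on $\omega$, that $m_n\to\infty$, and that $\liminf_i\varepsilon_i\log m_{n_i}>0$. Then there is $s>0$ such that every estimator $H_n^*$ obeys (4) at some $P_\omega$.*

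**Proof of Lemma 7.** Let $r_i(\omega)$ be the probability in (i). By the triangle inequality, the estimator cannot be closer than $\varepsilon_i$ to both $\alpha_\omega$ and $\alpha_{\omega^i}$. Hence

$$r_i(\omega)+r_i(\omega^i)\ge1-d_{n_i}(\omega,\omega^i).$$

Integrating and using (19), we get $\liminf_i\int r_i\,d\mu\ge1/4$. By Fatou's lemma, $\int\limsup_ir_i\,d\mu\ge1/4$, and (i) follows.

The same argument proves (ii), once we show that the d.f.s $H_m$, $m=m_{n_i}$, under $P_\omega$ and $P_{\omega^i}$ are at least $2s$ apart with $\mu$-probability tending to one. By (3) and the invariance of $\mu$, both may be replaced by their approximations in (3).

Write $(\alpha,\kappa)$ and $(\alpha',\kappa')$ for the parameters at $\omega$ and $\omega^i$. At $x=(\kappa m)^{1/\alpha}$ the two approximations equal

$$e^{-1}\qquad\text{and}\qquad\exp\big(-\kappa'\kappa^{-\alpha'/\alpha}m^{1-\alpha'/\alpha}\big).$$

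By (18), $\kappa'\kappa^{-\alpha'/\alpha}\to1$ in $\mu$-probability. On the other hand, $|1-\alpha'/\alpha|\log m$ is bounded away from zero for large $i$, uniformly in $\omega$. This gives the required separation. □

**Lemma 8.** *Let $0<p\le\infty$, and let $I\subset(0,p)$ be a non-empty open interval. There is $\delta>0$ with the following property. If $0<\delta_1\le\delta$ and $0<\delta_{i+1}\le\delta_i/2$, then there is a measurable family $P_\omega\in\mathcal P_p$, with $\alpha_\omega$ in a compact subset of $I$, such that*

$$c\delta_i\le|\alpha_\omega-\alpha_{\omega^i}|\le C\delta_i \tag{20}$$

*and, when the trajectory is observed,*

$$d_n(\omega,\omega^i)\le e_i(\omega)+C_\omega\big(n\delta_i^{1/\gamma_\omega}\big)^{1/2}. \tag{21}$$

*Here $e_i\to0$ in $\mu$-probability, $C_\omega$ is finite and measurable, and $C_\omega=1$ if $p=\infty$.*

**Proof of Lemma 8.** Fix a non-integer $\alpha_0\in I$. Let $D=1$ if $p=\infty$, and let $D\ge2p+1$ be an integer otherwise. The functions $1,a,\dots,a^{D-1},a^{\alpha_0}$ are linearly independent on $[1,2]$. So there is a function $\psi$ on $[1,2]$ with

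$$|\psi|\le1,\qquad\int_1^2a^j\psi(a)\,da=0\quad(0\le j<D),\qquad\int_1^2a^{\alpha_0}\psi(a)\,da>0 .$$

We take $\delta\le1/4$, so that $\sum_i\delta_i\le1/2$.

If $p=\infty$, let $B$ be uniform on $[1,2]$. Let $A$ be independent of $B$, with $A/\lambda$ having density $1+(\sum_i\omega_i\delta_i)\psi$ on $[1,2]$. Choose $\lambda$ so that $\mathbb EA^{\alpha_0}=1$ at $\omega=0$, and call that law $P^0$.

If $p<\infty$, let $P^0$ make $A$ and $B$ independent, with $B$ uniform on $(0,1)$ and the density of $A$ proportional to $(1+a/\lambda)^{-2p-2}$ on $(0,\infty)$. Again choose $\lambda$ so that $\mathbb EA^{\alpha_0}=1$. Fix a $C^\infty$ density $w$ on $\mathbb R$ supported by $[1,2]$, and put $x_i=\delta_i^{-1/p}$. Define

$$P_\omega=\Big(1-\sum_i\delta_i\Big)P^0+\sum_i\delta_iP^{i,\omega_i},$$

where $P^{i,\omega_i}$ has density $(1+\omega_i\psi(a))\,x_i^{-1}w(b/x_i)$ for $1\le a\le2$. Then $\mathbb E_\omega A^{2p}<\infty$, and $\mathbb P_\omega(B>x)\le2(2/x)^p$ for $x\ge1$.

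In both cases, take a small compact neighbourhood of $\alpha_0$ in $I$ on which $\int a^s\psi(a)\,da$ and the derivative of $\Lambda$ under $P^0$ are positive. As $\delta\to0$, the functions $\Lambda_\omega$ and $\Lambda_\omega'$ converge there to their counterparts under $P^0$, uniformly in $\omega$. So for small $\delta$ the root $\alpha_\omega$ lies in this neighbourhood, and $P_\omega\in\mathcal P_p$. Since $|\Lambda_\omega-\Lambda_{\omega^i}|\asymp\delta_i$ there, the mean value theorem gives (20).

The chain has a transition density $k_\omega(z,y)$, so $\pi_\omega$ has a density. Let $e_i(\omega)$ be the total variation distance between $\pi_\omega$ and $\pi_{\omega^i}$. It tends to zero in $\mu$-probability by (18), applied in $L_1(\mathbb R)$.

Give both chains the initial law $\pi_\omega$, at a cost of $e_i(\omega)$. Pinsker's inequality and the chain rule for relative entropy then yield

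$$d_n(\omega,\omega^i)\le e_i(\omega)+\big(n\,\mathbb E_\omega T(X_0)/2\big)^{1/2},\qquad T(z)=\int\frac{(k_\omega-k_{\omega^i})^2}{k_{\omega^i}}(z,y)\,dy . \tag{22}$$

If $p=\infty$, then $T$ is at most the $\chi^2$-divergence between the laws of the coefficients. This is at most $2\delta_i^2$, and (21) follows.

Let $p<\infty$, and write $x=x_i$. Up to sign, the difference of the transition densities is

$$\Delta(z,y)=\frac{\delta_i}x\int_1^2\psi(a)\,w\Big(\frac{y-az}x\Big)\,da .$$

It vanishes unless $z+x\le y\le2(z+x)$. On this interval the component $P^0$ alone gives

$$k_{\omega^i}(z,y)\ge cz^{-1}\min(1,z/x)^{2p+2}.$$

If $z\ge x$, then $|\Delta|\le\delta_i/z$, whence $T(z)\le C\delta_i^2$. If $z<x$, Taylor's formula for $w$ and the vanishing moments of $\psi$ give $|\Delta|\le C\delta_ix^{-1}(z/x)^D$. Hence $T(z)\le C\delta_i^2(z/x)^{2D-2p-1}$. In both cases,

$$T(z)\le C\delta_i^2\min(1,z/x)^p .$$

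By (2) and $\alpha_\omega<p$, the quantity $\sup_{x\ge1}x^{\alpha_\omega}\mathbb E_\omega\min(1,X_0/x)^p$ is finite. Since $\delta_i^2x_i^{-\alpha_\omega}=\delta_i^{1/\gamma_\omega}$, (22) implies (21). □

**Proof of Theorem 1.** We first show that $\hat\kappa\to\kappa$ in probability. Let $M'_{i,N}$ be the maximum over the $i$-th block when the recursion is restarted from zero at time $(i-1)N$. These variables are i.i.d., and

$$0\le M_{1,N}-M'_{1,N}\le X_0\sup_k\Pi_k<\infty\quad\text{a.s.}$$

By (3), $N/M_{1,N}^\alpha$ converges weakly to the exponential law with rate $\kappa$. It follows that the variables

$$\sup_{|s-\alpha|\le1/\log^2n}\Big|\exp\big(-N/M_{i,N}^s\big)-\exp\big(-N/(M'_{i,N})^\alpha\big)\Big|\qquad(i\le N),$$

which are bounded and identically distributed, tend to zero in mean. By Lemma 6, $|\hat\alpha-\alpha|\le1/\log^2n$ with probability tending to one. Chebyshev's inequality for the independent blocks now gives $\hat\beta\to\kappa/(1+\kappa)$, so $\hat\kappa\to\kappa$.

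With $y=\kappa mx^{-\alpha}$, we have

$$\hat H_m(x)=\exp\big(-\hat\kappa\,\kappa^{-\hat\alpha/\alpha}\,m^{1-\hat\alpha/\alpha}\,y^{\hat\alpha/\alpha}\big).$$

If $\log m=o(n^\gamma)$, then $m^{1-\hat\alpha/\alpha}\to1$ in probability by Lemma 6. The right-hand side then tends to $e^{-y}$ in probability, uniformly in $y$ by monotonicity. Together with (3), this proves (a).

Sufficiency in (b) is a case of (a). So is sufficiency in (c), because $\gamma>p/(2p+a)$ when $\alpha<a$.

If the condition in (b) fails, then $\log m_{n_i}\ge c\sqrt{n_i}$ along a subsequence. Thin it so that Lemma 8 applies to $\delta_i=1/(8\sqrt{n_i})$ with $p=\infty$. Then (21) gives (19), and Lemma 7(ii) with $\varepsilon_i=c\delta_i/2$ gives (4).

If the condition in (c) fails, then $\log m_{n_i}\ge n_i^\beta$ along a subsequence, for some $\beta>p/(2p+a)$. Choose an open interval $I\subset(0,a)$ on which $\gamma<\beta$. Thin the subsequence so that Lemma 8 applies to $\delta_i=n_i^{-\beta}$. Then $n_i\delta_i^{1/\gamma_\omega}\to0$ for every $\omega$, so (19) holds. Since $\delta_i\log m_{n_i}\ge1$, Lemma 7(ii) again gives (4). □

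**Proof of Theorem 2.** The rate in (a) is part of Lemma 6.

Let $p=\infty$, and use the notation of that proof. For fixed $j$, the matrix $V/n$ converges a.s. to a non-singular limit, and $S$ is a sum of bounded stationary ergodic martingale differences. By the martingale central limit theorem, any finite collection of the variables $\sqrt n(\hat f_j(0)-f_j(0))$ is asymptotically centred normal.

By (13), the contribution of the terms $j>j_0$ to $\sqrt n(\hat\Lambda(\alpha)-1)$ is small in probability when $j_0$ is large, uniformly in large $n$. Hence $\sqrt n(\hat\Lambda(\alpha)-1)$ has a centred normal limit.

By (9) and (10), $\hat\Lambda-1$ changes sign on $I_n$ with probability tending to one. In that case $\hat\Lambda(\hat\alpha)=1$. The mean value theorem and (9) give

$$\sqrt n(\hat\alpha-\alpha)=-\sqrt n\big(\hat\Lambda(\alpha)-1\big)/\Lambda'(\alpha)+o_{\mathbb P}(1),$$

which completes (a).

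For (b), apply Lemma 8 with $\delta_i=\delta2^{-i}$. Choose $\tau\in(0,1)$ such that $\mu\{C_\omega\sqrt\tau\le1/8\}\ge2/3$, and put

$$n_i(\omega)=\big\lfloor\tau\min\big(\delta_i^{-1/\gamma_\omega},\ \delta_i^{-1/\gamma_{\omega^i}}\big)\big\rfloor .$$

Then (21) implies (19). By (20), $n_i\sim\tau\delta_i^{-1/\gamma_\omega}$, so $\delta_i\ge\tau n_i^{-\gamma_\omega}$ for large $i$. Lemma 7(i) gives the result. □

**Proof of Theorem 3.** Put $\delta_i=2^{-i}\min(1,\alpha_1-\alpha_0)$, and define $y_i$ by $\delta_i=e^{-(p-\alpha_0)y_i}$. For $\omega\in\Omega$ and $y\ge0$, let

$$\beta(y)=\alpha_0+\sum_i\omega_i\delta_i\,\mathbb I\{y>y_i\},\qquad\alpha=\beta(\infty),\qquad g_\omega(y)=\exp\Big(-\int_0^y\beta\Big).$$

Then $\alpha\in[\alpha_0,\alpha_1]$ and $0\le\alpha-\beta(y)\le2e^{-(p-\alpha)y}$. Let $f=f_\omega$ be the probability density on $[0,\infty)$ proportional to $g_\omega$. It obeys $f(y)\le Ce^{-\alpha y}$.

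We show that $f$ is the stationary density of $\log X_0$ for some $P_\omega\in\mathcal P_p$. Let $\lambda=3p$, $e_\lambda(y)=\lambda e^{-\lambda y}$, and $\rho=f-(1-\alpha/\lambda)\,f*e_\lambda$. Then $\int\rho=\alpha/\lambda$, and

$$\frac{\rho(y)}{f(y)}=1-(\lambda-\alpha)\int_0^y\exp\Big(-(\lambda-\alpha)v-\int_{y-v}^y(\alpha-\beta)\Big)\,dv .$$

Using $1-x\le e^{-x}\le1$ for $x\ge0$, we get

$$0\le\frac{\rho(y)}{f(y)}\le e^{-(\lambda-\alpha)y}+\int_0^ye^{-(\lambda-\alpha)(y-u)}(\alpha-\beta(u))\,du\le Ce^{-(p-\alpha)y}.$$

Thus $0\le\rho(y)\le Ce^{-py}$.

Define $P_\omega$ as follows. With probability $1-\alpha/\lambda$, let $B=0$ and let $\log A$ have density $e_\lambda$. Otherwise, let $A=0$ and let $\log B$ have density $\lambda\rho/\alpha$. Then $\mathbb EA^\alpha=1$, $\mathbb EA^{2p}<\infty$ and $\mathbb P(B>x)=O(x^{-p})$, so $P_\omega\in\mathcal P_p$. The definition of $\rho$ is the stationarity equation for $f$.

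Changing the $i$-th digit multiplies $g_\omega(y)$ by $\exp(\pm\delta_i(y-y_i)^+)$. Also, $e^{-py}\le g_\omega(y)\le e^{-\alpha_0y}$ for all $\omega$. Hence

$$\int\big(\sqrt{f_\omega}-\sqrt{f_{\omega^i}}\big)^2\le C\int\big(\sqrt{g_\omega}-\sqrt{g_{\omega^i}}\big)^2\le C\delta_i^2e^{-\alpha_0y_i}=C\delta_i^{1/\gamma_0}.$$

For independent observations this gives $d_n(\omega,\omega^i)\le C(n\delta_i^{1/\gamma_0})^{1/2}$. So (19) holds with $n_i=\lfloor\tau\delta_i^{-1/\gamma_0}\rfloor$ and a small $\tau>0$. Since $|\alpha_\omega-\alpha_{\omega^i}|=\delta_i$, Lemma 7(i) completes the proof. □
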